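\documentclass[11pt]{article}

\usepackage{mathtools, amssymb, amsmath, amsthm, tikz}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}
\hypersetup{colorlinks=true, linkcolor=blue, citecolor=blue}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\supp}{supp}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cE}{\mathcal{E}}

\begin{document}
\title{How many batches force the batch code lower bound?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Li and Wootters showed that a systematic linear code on $n$ information symbols needs redundancy $\Omega(\sqrt{nk})$ to serve every batch of $k$ requests from disjoint sets. Their proof counts the $\binom{n}{k/3}$ batches in which each requested symbol appears three times. We ask what happens when the code has to serve only $M$ batches, which are known in advance. For systematic linear codes over a fixed finite field, batches that repeat each symbol at most a constant number $m\ge3$ of times, and $\sqrt n\le k\le n$, we show that the worst-case redundancy is
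\[
\min\{kM^{1/3},\sqrt{nk}\}
\]
up to a factor $n^{o(1)}$. The lower bound holds for all $3\le k\le n$, and shows that $O((n/k)^{3/2}\log k)$ batches already force redundancy $\Omega(\sqrt{nk})$. The upper bound uses Behrend sets. The same construction serves any constant number of intervals of length $k$ with redundancy $(\sqrt n+k)n^{o(1)}$. We prove that at $k=\Theta(\sqrt n)$ no systematic linear code replaces this last factor by a constant, which extends the Ruzsa--Szemer\'edi induced matching theorem from graphs to linear codes.
\end{abstract}

\section{Introduction}

This paper is about how the redundancy of a \emph{batch code} depends on the set of batches that it has to serve.

Batch codes \cite{IKOS04} let several users read from a distributed storage system at once. The data is encoded, each codeword symbol is placed on its own server, and each of $k$ users must obtain a requested information symbol without sharing a server with another user. The usual definition asks this for every possible multiset of requests. We keep track of the multisets individually.

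\begin{definition}\label{def:batch}
A \emph{systematic linear code} with $n$ information symbols and \emph{redundancy} $r$ is a subspace $C\le\F^{n+r}$ whose projection to the first $n$ coordinates is a bijection. A set $R\subseteq[n+r]$ is a \emph{recovery set} for $x\in[n]$ if $c_x$ is a fixed linear function of $c|_R$ for all $c\in C$. A \emph{batch} is a multiset $\{x_1,\dots,x_k\}$ of elements of $[n]$, and its \emph{multiplicity} is the largest number of times that an element occurs in it. The code \emph{serves} the batch if $x_1,\dots,x_k$ have pairwise disjoint recovery sets $R_1,\dots,R_k$. A \emph{workload} is a set of batches, and the code serves the workload if it serves each of them.
\end{definition}

All codes in this paper are systematic and linear, and $\F$ is a finite field. A (primitive, multiset) $k$-batch code is a code that serves all batches of size $k$. Li and Wootters \cite{LW21} proved that it has redundancy $\Omega(\sqrt{nk})$ for $k\ge3$. They use only batches that consist of $t=\lfloor k/3\rfloor$ symbols requested three times each. Every such batch contributes to the dimension of a tensor power of the dual code, and the bound comes from adding up $\binom nt$ contributions.

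It is natural to ask how many of these batches are really needed. With $M$ of them, the same count gives a bound of order $kM^{1/(2t)}$, which is only $O(k)$ as long as $M\le 2^{O(k)}$. This leaves room for any workload of polynomial size to be much cheaper than a batch code, provided that the code is designed for it. Let $r_m(n,k,M)$ be the least $r$ such that every workload of at most $M$ batches, each of size at most $k$ and multiplicity at most $m$, is served by some code of redundancy at most $r$. Our main result is that, for $k\ge\sqrt n$, this quantity grows as the cube root of $M$ until it reaches the Li--Wootters bound.

\begin{theorem}\label{thm:main}
Fix a finite field $\F$ and an integer $m\ge3$. For all $3\le k\le n$ and $M\ge1$,
\[
r_m(n,k,M)\ \ge\ \Omega\left(\min\left\{k\left(\frac{M}{\log k}\right)^{1/3},\ \sqrt{nk}\right\}\right).
\]
If $k\ge\sqrt n$, or more generally if $M\le k^{3/2}$ or $M\ge(n/k)^{3/2}$, then
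\[
r_m(n,k,M)\ \le\ \min\left\{kM^{1/3},\ \sqrt{nk}\right\}\cdot e^{O(\sqrt{\log n})}.
\]
\end{theorem}

Thus, over a fixed field, the bound $\Omega(\sqrt{nk})$ already follows from $O((n/k)^{3/2}\log k)$ of the batches used in \cite{LW21}. For $k\ge\sqrt n$ this number is optimal up to a factor $n^{o(1)}$. Figure~\ref{fig:main} shows the case $k=\sqrt n$, where about $n^{3/4}$ batches suffice.

\begin{figure}[t]
\centering
\begin{tikzpicture}[xscale=8,yscale=11]
\draw[->] (0,.44) -- (1.1,.44) node[right] {$\log_n M$};
\draw[->] (0,.44) -- (0,.82) node[above] {$\log_n r_m(n,\sqrt n,M)$};
\draw[dotted] (0,.75) -- (.75,.75) -- (.75,.44);
\node[left] at (0,.5) {$\frac12$};
\node[left] at (0,.75) {$\frac34$};
\node[below] at (0,.44) {$0$};
\node[below] at (.75,.44) {$\frac34$};
\draw[red,dashed] (0,.5) -- (1.05,.5);
\node[above] at (.52,.5) {\footnotesize counting as in \cite{LW21}};
\draw[very thick,blue] (0,.5) -- (.75,.75) -- (1.05,.75);
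\node[above,blue,rotate=25] at (.375,.625) {Theorem~\ref{thm:main}};
\end{tikzpicture}
\caption{The worst-case redundancy of $M$ batches of size $k=\sqrt n$ and bounded multiplicity. The solid curve is both a lower bound and an upper bound.}
\label{fig:main}
\end{figure}

\begin{remark}[The restrictions in Theorem~\ref{thm:main}]
The lower bound uses only multiplicity three, so it also applies when multiplicities are unrestricted. The upper bound needs bounded multiplicity. We do not determine $r_m(n,k,M)$ for $k^{3/2}<M<(n/k)^{3/2}$, and the cube root formula cannot hold throughout that range. For example, the $n$ batches $\{x,x,x\}$ force redundancy $\Omega(\sqrt n)$ \cite{RV16,Woo16}.
\end{remark}

The hard workloads in Theorem~\ref{thm:main} are random. Our construction shows that a familiar structured workload, in which a few clients read possibly overlapping ranges of the data, is far cheaper than $\sqrt{nk}$.

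\begin{theorem}\label{thm:intervals}
Fix $s\ge3$ and let $1\le k\le n$. Consider the workload of all multiset unions of $s$ intervals in $[n]$, each of length at most $k$. Over every finite field, the least redundancy of a code serving it is at least $\Omega(\sqrt n+k)$ and at most $(\sqrt n+k)\,e^{O(\sqrt{\log n})}$.
\end{theorem}

The factor $e^{O(\sqrt{\log n})}$ comes from Behrend's sets without arithmetic progressions. One might expect a better code to remove it. Our last result shows that an unbounded factor is necessary, even for disjoint blocks. For a set $T$, let $mT$ be the batch that contains each element of $T$ exactly $m$ times.

\begin{theorem}\label{thm:removal}
For every positive integer $K$ there is an $n_0$ such that the following holds for all $n\ge n_0$ and every finite field. Let $T_1,\dots,T_M\subseteq[n]$ be disjoint sets, each of size at least $\sqrt n/K$, that together cover at least half of $[n]$. Then every code serving $3T_1,\dots,3T_M$ has redundancy greater than $K\sqrt n$.
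\end{theorem}

In particular, at $k=\Theta(\sqrt n)$ the optimal redundancy in Theorem~\ref{thm:intervals} is both $n^{1/2+o(1)}$ and $\omega(\sqrt n)$.

\subsection{Related work}

\paragraph{Bounds for batch codes.}
The closest work is \cite{LW21}, which improved the $\Omega(\sqrt n)$ bounds of \cite{RV16,Woo16}. Alrabiah and Guruswami \cite{AG21} recast its proof in terms of polynomials, and Kong and Elishco \cite{KE23} extended that argument to batches with a prescribed number of distinct symbols. Constructions of batch codes include \cite{IKOS04,DGRS14,VY16,AY17,PV19,HPPVY21}. These results concern all batches of a given shape. To our knowledge, the dependence on the number of batches has not been studied. Our lower bound combines the count of \cite{LW21} with a union bound over sparse bases, an idea that Golovnev, Regev and Weinstein \cite{GRW18} used for the minrank of random graphs.

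\paragraph{Consecutive requests.}
Consecutive requests have been considered for switch codes \cite{BCSY18} and for combinatorial batch codes \cite{LDNN23}. In both of those models a server stores many symbols, while here it stores one.

\paragraph{Induced matchings.}
Place the information symbols on the edges of a graph, and store at each vertex the sum of the symbols on its edges. If $T$ is an induced matching, this code serves $3T$: each edge is read directly and is also recovered at each endpoint. Hence Theorem~\ref{thm:removal} contains the theorem of Ruzsa and Szemer\'edi \cite{RS78} that a $v$-vertex graph whose edges are partitioned into induced matchings of size $\Omega(v)$ has $o(v^2)$ edges. We do not reprove their theorem, since we reduce to their triangle removal lemma. Our basic code is their graph built from a Behrend set \cite{Beh46}, with several slopes as in \cite{Alo02}. Induced matchings were used to schedule non-interfering transmissions in \cite{BLM93,AMS11}.

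\subsection{Preliminaries}

\paragraph{Basic notation.}
We write $[n]=\{1,\dots,n\}$ and refer to its elements as \emph{symbols}. The \emph{weight} of a vector $v$ is the size of its support $\supp(v)$, and $v(y)$ is its $y$th entry. Logarithms are in base two. The notation $O^*(\cdot)$ hides a factor $e^{O(\sqrt{\log 2n})}$, where the constant may depend on $m$. It therefore absorbs powers of $\log n$.

We use two standard facts. First, a binomial variable with mean at most $\ell/6$ is at least $\ell$ with probability at most $2^{-\ell}$. Second, a loopless directed graph with out-degrees at most one has an independent set containing at least a third of its vertices. Indeed, each of its subgraphs has a vertex of total degree at most two, so it is $3$-colorable.

\paragraph{Building codes.}
A \emph{check} is a set $L\subseteq[n]$ together with a parity symbol that stores the sum of the information symbols in $L$. To recover $x\in L$ \emph{from this check} is to read the parity symbol and $L\setminus\{x\}$. We combine codes in two ways, and in both the redundancies add. To \emph{stack} codes on the same information symbols is to store all of their parity symbols. The result serves every batch that one of them serves. To \emph{split} along a partition of $[n]$ is to encode each part separately. The result serves a batch if the code of each part serves the requests in that part.

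A code that serves a batch also serves its sub-multisets. So for upper bounds it is enough to consider batches $mT$ with $|T|\le k$.

\paragraph{Dual codes.}
For a code $C$ of redundancy $r$, let $V(C)\le\F^n$ be the projection of $C^\perp$ to the first $n$ coordinates. It has dimension at most $r$. We say that a space $V\le\F^n$ \emph{separates} a set $U\subseteq[n]$ if there are $a_x,b_x\in V$ for $x\in U$ such that $a_x(x)=b_x(x)=1$, and the $2|U|$ sets
\[
\supp(a_x)\setminus\{x\},\qquad \supp(b_x)\setminus\{x\}\qquad(x\in U)
\]
are disjoint from each other and from $U$. In this case the $a_x$ are linearly independent, so $\dim V\ge|U|$.

\begin{lemma}\label{lem:dual}
If $C$ serves $3T$ and $|T|=t\ge1$, then $V(C)$ separates a set $U\subseteq T$ of size $\lceil t/6\rceil$ using vectors of weight at most $12n/t$.
\end{lemma}
\begin{proof}
For each $x\in T$, two of its three recovery sets avoid $x$. Their recovery equations are dual codewords with entry $1$ at $x$. Let $a_x,b_x$ be their projections. The $2t$ sets $\supp(a_x)\setminus\{x\}$ and $\supp(b_x)\setminus\{x\}$ are pairwise disjoint.

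For distinct $x,y\in T$, draw an arc from $y$ to $x$ if $y\in\supp(a_x)\cup\supp(b_x)$. Out-degrees are at most one, so there is an independent set $U_0$ of size at least $t/3$. This set is separated, and its vectors have total weight at most $n+|U_0|\le2n$. Hence at most $t/6$ of its elements have a vector of weight more than $12n/t$. Choose $U$ among the others.
\end{proof}

\paragraph{Tensor products.}
The next lemma is the counting argument of \cite{LW21}. We write it with exterior powers, which shortens the proof for separated sets.

\begin{lemma}\label{lem:tensor}
A space $V\le\F^n$ of dimension at most $r$ separates at most $\binom ru^2$ sets of size $u$.
\end{lemma}
\begin{proof}
List all sets in increasing order. For each separated $u$-set $U$, let
\[
w_U=\Big(\bigwedge_{x\in U}a_x\Big)\otimes\Big(\bigwedge_{x\in U}b_x\Big)\in\Lambda^uV\otimes\Lambda^uV .
\]
For a $u$-set $U'$, define a linear functional by $\psi_{U'}(v_1\wedge\dots\wedge v_u)=\det(v_i(y))_{i\in[u],\,y\in U'}$. If $U'=U$, then $(\psi_{U'}\otimes\psi_{U'})(w_U)=1$, because both matrices are the identity. Otherwise some $y\in U'\setminus U$ lies in at most one of the $2u$ supports. One of the two matrices then has a zero column, and the value is $0$. So the $w_U$ are linearly independent.
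\end{proof}

\section{Proof of the main theorem}

\subsection{Sketch of the proof}

We ignore constant and subpolynomial factors in this sketch.

For the lower bound, Lemma~\ref{lem:tensor} says that a fixed code of redundancy $r\ll\sqrt{nk}$ serves a random batch with probability $2^{-k}$. It therefore serves $M$ random batches with probability $2^{-kM}$. There are $2^{rn}$ codes, which is too many for a sharp union bound. However, $k$ disjoint recovery sets have average size at most $n/k$, so only the span of the dual codewords of that weight matters. There are just $2^{rn/k}$ such spans. Hence $M=(n/k)^{3/2}$ batches suffice. With fewer batches, we confine them to $n'=kM^{2/3}$ symbols and obtain $\sqrt{n'k}=kM^{1/3}$.

For the upper bound, a Behrend set gives redundancy $\sqrt n+k$ when the batches are disjoint. Random colorings extend this to $D(\sqrt n+k)$ when each symbol lies in at most $D$ batches, and we use this up to $D=M^{1/3}$. At most $kM^{2/3}$ symbols lie in more batches than that. On those we can afford a random code that serves \emph{all} batches of bounded multiplicity.

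\subsection{The lower bound}

\begin{lemma}\label{lem:hard}
Let $q=|\F|$, $1\le t\le n$ and $M\ge(n/t)^{3/2}\log(tq)$. There are $t$-sets $T_1,\dots,T_M\subseteq[n]$ such that every code serving $3T_1,\dots,3T_M$ has redundancy greater than $2^{-10}\sqrt{nt}$.
\end{lemma}
\begin{proof}
Let $r=\lfloor2^{-10}\sqrt{nt}\rfloor$, $u=\lceil t/6\rceil$ and $w=12n/t$. Call a subspace of $\F^n$ \emph{sparse} if it is spanned by $r$ vectors, possibly zero, of weight at most $w$. The number of vectors of weight at most $w$ is at most
\[
\sum_{i\le w}\binom ni q^i\le(tq)^w\sum_{i}\binom ni t^{-i}\le(tq)^{12n/t}e^{n/t}\le(tq)^{14n/t}.
\]
So there are at most $(tq)^{14rn/t}\le2^{tM/2}$ sparse subspaces.

Fix a sparse subspace $V$, and let $T$ be a uniformly random $t$-set. By Lemma~\ref{lem:tensor}, the probability that $V$ separates some $u$-subset of $T$ is at most
\[
\binom tu\frac{\binom ru^2}{\binom nu}\le2^t\left(\frac{e^2r^2}{un}\right)^u\le2^t\left(6e^2\,2^{-20}\right)^u\le2^{t-12u}\le2^{-t}.
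\]
Choose $T_1,\dots,T_M$ independently. Since $2^{tM/2}\cdot2^{-tM}<1$, there is an outcome in which no sparse subspace separates a $u$-subset of every $T_i$.

Suppose that a code $C$ of redundancy at most $r$ serves all the $3T_i$. The vectors of weight at most $w$ in $V(C)$ span a sparse subspace, since we can choose a basis among them. By Lemma~\ref{lem:dual}, this subspace separates a $u$-subset of every $T_i$, a contradiction.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
Let $t=\lfloor k/3\rfloor$ and $M'=M/\log(tq)$, so that $M'=\Theta(M/\log k)$. If $M'<1$, it is enough that a single batch $3T$ with $|T|=t$ forces redundancy $t/6$, by Lemma~\ref{lem:dual}. Otherwise, apply Lemma~\ref{lem:hard} to the first $n'=\min\{n,\lfloor t(M')^{2/3}\rfloor\}\ge t$ symbols. A code on $n$ symbols that serves this workload gives one on $n'$ symbols, with the same redundancy, by setting the other information symbols to zero. Its redundancy is therefore greater than $2^{-10}\sqrt{n't}=\Omega(\min\{\sqrt{nk},k(M')^{1/3}\})$.
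\end{proof}

\subsection{The upper bound}

Throughout this subsection $m$ is fixed and the field is arbitrary. We start with a standard variant of Behrend's construction \cite{Beh46}.

\begin{lemma}\label{lem:behrend}
For every integer $K\ge1$ there is a set $A$ of $K$ nonnegative integers, all at most $Ke^{O(\sqrt{\log2K})}$, with the following property. If $g,g',g''\in A$ and $\lambda(g-g'')=\mu(g'-g'')$ for distinct $\lambda,\mu\in[m]$, then $g=g'=g''$.
\end{lemma}
\begin{proof}
Let $d=\lceil\sqrt{\log2K}\rceil+2$ and $b=\lceil(dK)^{1/(d-2)}\rceil$. The squared norm takes at most $db^2$ values on $\{0,\dots,b-1\}^d$, so some sphere contains at least $b^{d-2}/d\ge K$ of these vectors. Read $K$ of them as integers in base $2mb$. These integers are less than $(2mb)^d\le(4m)^d(dK)^{1+2/(d-2)}=Ke^{O(\sqrt{\log2K})}$.

Let $y,y',y''$ be the digit vectors of a solution. The entries of $\lambda(y-y'')-\mu(y'-y'')$ are smaller than the base in absolute value, so they all vanish. Thus $y,y',y''$ are collinear points on a sphere, and two of them coincide. As $\lambda$, $\mu$ and $\lambda-\mu$ are nonzero, all three coincide.
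\end{proof}

\begin{lemma}\label{lem:disjoint}
If $T_1,\dots,T_M\subseteq[n]$ are disjoint sets of size at most $k$, then some code of redundancy $O^*(\sqrt n+k)$ serves every $mT_i$.
\end{lemma}
\begin{proof}
We may assume $k\le n$. Let $K=2\max\{k,\lceil\sqrt n\rceil\}$. While two of the sets have size at most $K/2$, merge them. In the end all sets have size at most $K$, and there are at most $2n/K+1\le K$ of them. Take $A$ from Lemma~\ref{lem:behrend}, and label the symbols of the $f$th set by distinct pairs $(f,g)$ with $g\in A$. For $\lambda\in[m]$ and integers $v$, use the nonempty checks
\[
L_{\lambda,v}=\{\text{symbols }(f,g): f+\lambda g=v\}.
\]
There are $O^*(K)$ of them.

To serve the $f$th set, recover the $\lambda$th copy of $(f,g)$ from $L_{\lambda,f+\lambda g}$. Distinct pairs $(\lambda,g)$ and $(\mu,g')$ use distinct parity symbols. If their checks share a symbol $(f'',g'')$, then
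\[
\lambda(g-g'')=f''-f=\mu(g'-g'').
\]
Here $\lambda\ne\mu$, since otherwise $g=g'$ as well. Hence $g=g'=g''$ and $f''=f$. The shared symbol is the one being recovered, and neither recovery set contains it.
\end{proof}

\begin{lemma}\label{lem:degree}
If $T_1,\dots,T_M\subseteq[n]$ have size at most $k$, and each symbol lies in at most $D$ of them, then some code of redundancy $O^*(D(\sqrt n+k))$ serves every $mT_i$.
\end{lemma}
\begin{proof}
We first prove the bound with $D^2$ in place of $D$. Color the sets independently and uniformly with $D^2$ colors. For each symbol, the sets containing it get distinct colors with probability at least $1/2$. So some coloring has this property for at least half of the symbols. Repeating on the remaining symbols, we partition $[n]$ into at most $\log n+1$ parts, each with its own coloring, such that sets of one color are disjoint inside that part. On each part, stack $D^2$ codes from Lemma~\ref{lem:disjoint}, one for each color. Splitting along the partition gives redundancy $O^*(D^2(\sqrt n+k))$.

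For the stated bound we may assume $D\le n$, since otherwise we can store $m$ copies of every symbol. Color the sets at random with $D$ colors. For a given symbol and color, the number of sets of that color containing the symbol is binomial with mean at most one. By a union bound over at most $n^2$ pairs, some coloring makes all these numbers at most $6\log2n$. Apply the first bound to each color class, and stack the $D$ resulting codes.
\end{proof}

The last ingredient handles the symbols that lie in many batches. Like the construction of \cite{PV19}, it uses randomly chosen checks.

\begin{lemma}\label{lem:all}
Some code of redundancy $O(\sqrt{nk}\log^42n)$ serves $mT$ for every $T\subseteq[n]$ with $|T|\le k$.
\end{lemma}
\begin{proof}
We may assume that $k\le n$ and that $n$ is large. Let
\[
d=\lceil3\log n\rceil,\qquad w=\lceil\sqrt{nk}\log^3n\rceil,\qquad \ell=6(n/w+\log n),\qquad p=\frac{k+kd\ell}{w}.
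\]
Then $p=O(1/\log n)$, so we may assume $p\le2^{-12}$ and $d\ge2m$. Choose independent uniform values $h_i(y)\in[w]$ for $i\in[d]$ and $y\in[n]$. Use the $dw$ checks $\{y:h_i(y)=v\}$ for $i\in[d]$ and $v\in[w]$. With probability $1-o(1)$, all of them have size at most $\ell$.

Fix a set $T$ of size $j$, where $1\le j\le k$. A \emph{flag} is a pair $(x,i)\in T\times[d]$, and its check is $L(x,i)=\{y:h_i(y)=h_i(x)\}$. Another flag $(x',i')$ \emph{blocks} $(x,i)$ if either $i'=i$ and $h_i(x')=h_i(x)$, or $L(x,i)$ and $L(x',i')$ share a symbol outside $T$. Call $T$ \emph{bad} if every $x\in T$ has fewer than $m$ unblocked flags.

If $T$ is bad, at least $jd/2$ flags are blocked. Draw an arc from each of them to one flag that blocks it. An independent set among the blocked flags gives a set $W$ of at least $jd/6$ flags, each blocked by a flag outside $W$.

Fix a candidate $W$, and reveal all the random values except the $h_i(x)$ with $(x,i)\in W$. Suppose that every check has at most $\ell$ symbols outside $T$. Then, for each $(x,i)\in W$, there is a known set of at most $k+kd\ell$ values of $h_i(x)$ for which a flag outside $W$ blocks it. The unrevealed values are independent. Summing over $W$, the probability that $T$ is bad and all checks have size at most $\ell$ is at most
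\[
2^{jd}p^{jd/6}\le2^{-jd}\le n^{-3j}.
\]
The sum of this over all $T$ is $o(1)$. So we can fix the checks so that no $T$ is bad.

We show by induction on $|T|$ that $mT$ can be served with every copy of $x$ recovered from a check $L(x,i)$. Choose $x\in T$ with $m$ unblocked flags, and serve $m(T\setminus\{x\})$ by induction. The check of an unblocked flag of $x$ meets $T$ only in $x$, and shares no symbol outside $T$ with the check of another flag. So the $m$ new recovery sets are disjoint from each other and from the earlier ones.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
Lemma~\ref{lem:all} gives $O^*(\sqrt{nk})$ for every $M$. This is the claimed bound when $M\ge(n/k)^{3/2}$. If $k\ge\sqrt n$, then $(n/k)^{3/2}\le k^{3/2}$. So in all cases it remains to achieve $O^*(kM^{1/3})$ when $M\le k^{3/2}$.

Let the batches be contained in $mT_1,\dots,mT_M$, with $|T_i|\le k$. The \emph{degree} of a symbol is the number of $T_i$ that contain it, so the degrees sum to at most $kM$. We split the symbols by degree, ignoring those of degree zero.

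At most $kM^{2/3}$ symbols have degree greater than $M^{1/3}$. Lemma~\ref{lem:all} encodes them with redundancy $O^*(\sqrt{kM^{2/3}\cdot k})=O^*(kM^{1/3})$.

The others form $O(\log n)$ classes with degrees in $(D/2,D]$, where $D\le2M^{1/3}$ is a power of two. Such a class has at most $2kM/D$ symbols. Lemma~\ref{lem:degree} encodes it with redundancy
\[
O^*\big(\sqrt{kMD}+kD\big)=O^*\big(k^{1/2}M^{2/3}+kM^{1/3}\big)=O^*\big(kM^{1/3}\big),
\]
where the last step uses $M^{1/3}\le k^{1/2}$.
\end{proof}

\section{Intervals and disjoint blocks}

Theorem~\ref{thm:intervals} follows from Lemma~\ref{lem:disjoint} by hashing. Families of partitions are used in the same way in \cite{KE23}.

\begin{proof}[Proof of Theorem~\ref{thm:intervals}]
Suppose that a code $C$ of redundancy $r$ serves the workload. It serves every batch $\{x,x,x\}$, so $V(C)$ separates every singleton, and $n\le r^2$ by Lemma~\ref{lem:tensor}. It also serves $3[k]$, so $r\ge k/6$ by Lemma~\ref{lem:dual}.

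For the upper bound, cut $[n]$ into consecutive blocks of length $k$, the last possibly shorter. A batch in the workload meets at most $2s$ blocks and has multiplicity at most $s$. A random map from the blocks to $[4s^2]$ is injective on any given set of at most $2s$ blocks with probability at least $1/2$. There are at most $n^{2s}$ nonempty sets of this size, so some family of $O(\log2n)$ maps contains an injective map for each of them. For each map in the family, split $[n]$ into the $4s^2$ corresponding unions of blocks, and apply Lemma~\ref{lem:disjoint} with $m=s$ to each part. Stack the resulting codes.
\end{proof}

\subsection{Sketch of the proof of Theorem~\ref{thm:removal}}

For a code that comes from a graph, one adds a vertex for each matching and applies the triangle removal lemma. A general code has no underlying graph, so we have to find one.

We sample $O(\sqrt n)$ columns of a matrix whose rows are a basis of $V(C)$. As in the sampling argument of Katz and Trevisan \cite{KT00}, they span most of the other columns. The sampled columns will be our vertices. The role of the edges at a vertex is played by the set $X_i$ of columns that are no longer spanned when the $i$th sampled column is deleted. Suppose that the sample spans column $x$ while meeting $\supp(a_x)$ about as few times as it can. Then an exchange argument shows that, for each sampled column in this support, $X_i$ contains $x$ and lies almost entirely inside the support. The tensor square of the dual code assigns distinct edges to these symbols $x$. The graph we obtain has many edge-disjoint triangles and few triangles in total.

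\subsection{Full proof}

We use the triangle removal lemma \cite{RS78} in the following form: for every $\gamma>0$ there is a $\delta>0$ such that a $v$-vertex graph with at least $\gamma v^2$ edge-disjoint triangles has at least $\delta v^3$ triangles.

\begin{proof}[Proof of Theorem~\ref{thm:removal}]
Suppose that $C$ serves the batches and has redundancy at most $K\sqrt n$, with $n$ large. Implied constants in this proof depend only on $K$. Note that $M\le K\sqrt n$.

Lemma~\ref{lem:dual} gives separated sets $U_\beta\subseteq T_\beta$ for $\beta\in[M]$, and their union $U$ has size at least $n/12$. For $x\in U$, let $A_x$ and $B_x$ be the supports of $a_x$ and $b_x$. They have size at most $12K\sqrt n$, and
\begin{equation}\label{eq:disjoint}
A_x\cap B_x=\{x\},\qquad (A_x\cup B_x)\cap(A_{x'}\cup B_{x'})=\emptyset\quad\text{for distinct }x,x'\in U_\beta .
\end{equation}
Let $h_1,\dots,h_n$ be the columns of a matrix whose rows are a basis of $V(C)$. For each $v\in V(C)$, the entry $v(y)$ is a linear function of $h_y$. We say that symbols $z_1,\dots,z_j$ \emph{span} $y$ if $h_y$ is in the span of $h_{z_1},\dots,h_{z_j}$.

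\paragraph{Choosing a scale.}
Let $z_1,z_2,\dots$ be independent uniform elements of $[n]$. The probability that $z_{j+1}$ is not spanned by its predecessors is nonincreasing in $j$, and these probabilities sum to at most $K\sqrt n$. So the first $j_0=\lceil100K\sqrt n\rceil$ terms leave at most $n/100$ symbols unspanned in expectation. Hence all but $n/25$ symbols are spanned by them with probability at least $3/4$. Let $U'$ be the set of such symbols in $U$, so that $|U'|\ge n/24$.

Let $S=5000K^2$. For $x\in U'$, $A\in\{A_x,B_x\}$ and $0\le s\le S$, let $\cE(s,j)$ be the event that $z_1,\dots,z_j$ span $x$ and at most $s$ of these $j$ terms lie in $A$. Define
\[
p_s=p_s(x,A)=\Pr\big[\cE(s,j)\text{ holds for some }j\le(S+1-s)j_0\big].
\]
We have $p_0=0$, because a vector of $V(C)$ that vanishes on $z_1,\dots,z_j$ vanishes on every symbol that they span. The expected number of terms in $A$ among the first $j_0$ is at most $1212K^2\le S/4$, so $p_S\ge1/2$ by Markov's inequality.

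Let $\varphi$ be a function, depending only on $K$, with $0<\varphi(\varepsilon)<\varepsilon$. We will require it to be sufficiently small at two points below, and no implied constant depends on it. Set $\varepsilon_0=1/2$ and $\varepsilon_{i+1}=\varphi(\varepsilon_i)$. For each $x\in U'$, one of the intervals $[\varepsilon_{i+1},\varepsilon_i)$ with $0\le i\le2S$ contains none of the $2S$ numbers $p_s(x,A_x),p_s(x,B_x)$ with $s\ge1$. The same interval $[\varepsilon',\varepsilon)$ works for all $x$ in a set $U''\subseteq U'$ of size $\Omega(n)$. For $x\in U''$ and $A\in\{A_x,B_x\}$, the least $s$ with $p_s\ge\varepsilon$ therefore satisfies
\begin{equation}\label{eq:gap}
1\le s\le S,\qquad p_s\ge\varepsilon,\qquad p_{s-1}<\varepsilon'=\varphi(\varepsilon).
\end{equation}

\paragraph{Finding the vertices.}
Let $J=(S+1)j_0$. A \emph{sample} is a sequence $\sigma=(z_1,\dots,z_j)$ as above, whose length $j$ is chosen independently and uniformly from $[J]$. For $i\le j$, let $X_i$ be the set of symbols that are spanned by $\sigma$, but not by $\sigma$ with its $i$th term deleted. Call $\sigma$ \emph{good} for $(x,A)$ if it spans $x$ and every $i\le j$ with $z_i\in A$ satisfies
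\[
x\in X_i\qquad\text{and}\qquad|X_i\setminus A|\le\sqrt{\varepsilon'n}.
\]

\begin{claim}\label{cl:good}
For $x\in U''$ and $A\in\{A_x,B_x\}$, a sample is good for $(x,A)$ with probability at least $\Omega(\varepsilon)-O(\sqrt{\varepsilon'})$.
\end{claim}
\begin{proof}
Take $s$ from \eqref{eq:gap}. Let $I$ be the set of integers in $\big((S+1-s)j_0,\,(S+2-s)j_0\big]$. The length of the sample lies in $I$ with probability $1/(S+1)$, and we condition on this.

Fix $j\in I$. With probability $p_s$, there is a first time $j'\le(S+1-s)j_0$ at which $\cE(s,j')$ holds. If no later term up to $z_j$ lies in $A$, then $\cE(s,j)$ holds. Thus
\[
\Pr[\cE(s,j)]\ge p_s\,(1-12K/\sqrt n)^J=\Omega(\varepsilon).
\]
We bound the two ways in which a sample satisfying $\cE(s,j)$ can fail to be good.

First, there may be an $i$ with $z_i\in A$ and $x\notin X_i$. Then the other $j-1$ terms span $x$, and at most $s-1$ of them lie in $A$. These terms are independent of $z_i$. So this failure has probability at most $j\cdot(|A|/n)\cdot p_{s-1}=O(\varepsilon')$.

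Second, some $X_i\setminus A$ may be too large. Define
\[
Z_j=\sum_{i=1}^j\mathbf 1\big[\cE(s,j),\ z_i\in A,\ x\in X_i\big]\cdot|X_i\setminus A|.
\]
By symmetry, all $j$ summands have the same expectation. The last one vanishes unless the prefix $z_1,\dots,z_{j-1}$ does not span $x$ and has at most $s-1$ terms in $A$. Condition on such a prefix, and let $X$ be the set of symbols that span $x$ together with it. By the exchange property, $x\in X_j$ exactly when $z_j\in X$, and then $X_j=X$. So the conditional expectation of the last summand is
\[
\frac{|X\cap A|}{n}\,|X\setminus A|\ \le\ |A|\cdot\Pr[z_j\in X\setminus A].
\]
If $z_j\in X\setminus A$, then $\cE(s-1,j)$ holds and $j$ is the first time at which $x$ is spanned. Call this last event $\mathcal F_j$. We have shown that $\mathbb E Z_j\le J|A|\Pr[\mathcal F_j]$. The events $\mathcal F_j$ for $j\in I$ are disjoint, and each implies the event defining $p_{s-1}$. Hence
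\[
\frac1{j_0}\sum_{j\in I}\mathbb EZ_j\le(S+1)|A|\,p_{s-1}=O(\varepsilon'\sqrt n).
\]
For uniform $j\in I$, Markov's inequality gives $\Pr[Z_j>\sqrt{\varepsilon'n}]=O(\sqrt{\varepsilon'})$. A sample is good if it satisfies $\cE(s,j)$, avoids the first failure, and has $Z_j\le\sqrt{\varepsilon'n}$.
\end{proof}

Our first requirement on $\varphi$ is that the probability in Claim~\ref{cl:good} be $\Omega(\varepsilon)$. Take two independent samples $\sigma=(z_i)$ and $\sigma'=(z'_l)$, with associated sets $X_i$ and $X'_l$. Let $G$ be the set of $x\in U''$ such that $\sigma$ is good for $(x,A_x)$ and $\sigma'$ is good for $(x,B_x)$. By averaging, we can fix the samples so that $|G|=\Omega(\varepsilon^2n)$.

\paragraph{Finding the edges.}
We now attach a different pair of sampled positions to each symbol of $G$.

\begin{claim}\label{cl:edges}
There is an injective map $x\mapsto(i(x),l(x))$ on $G$ with $z_{i(x)}\in A_x$ and $z'_{l(x)}\in B_x$.
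\end{claim}
\begin{proof}
Both samples span each $y\in G$, so we can write $h_y=\sum_ic_i(y)h_{z_i}=\sum_lc'_l(y)h_{z'_l}$. For $x,y\in G$, \eqref{eq:disjoint} gives
\[
\mathbf 1[x=y]=a_x(y)b_x(y)=\sum_{i,l}a_x(z_i)b_x(z'_l)\cdot c_i(y)c'_l(y).
\]
So the matrix with rows $x\in G$, columns $(i,l)$ and entries $a_x(z_i)b_x(z'_l)$ has a right inverse. It therefore has a nonzero $|G|\times|G|$ minor. A nonzero term in the expansion of that determinant gives the map.
\end{proof}

\paragraph{Counting triangles.}
Form a tripartite graph whose parts are copies of $[J]$, $[J]$ and $[M]$. For each $\beta$ and each $x\in G\cap U_\beta$, add the triangle $(i(x),l(x),\beta)$. These triangles are edge-disjoint. Indeed, $(i(x),l(x))$ determines $x$ by Claim~\ref{cl:edges}, and each of $(i(x),\beta)$ and $(l(x),\beta)$ determines $x$ by \eqref{eq:disjoint}. The graph has $\Theta(\sqrt n)$ vertices. By the removal lemma it has at least $\delta n^{3/2}$ triangles, where $\delta=\delta(\varepsilon,K)>0$.

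Now consider any triangle $(i,l,\beta)$. Its edges $(i,l)$, $(i,\beta)$ and $(l,\beta)$ were added by symbols $y$, $x$ and $x'$ of $G$ respectively, with $x,x'\in U_\beta$. The samples are good for $y$, so $y\in X_i\cap X'_l$. If $y\in A_x\cap B_{x'}$, then $x=x'=y$ by \eqref{eq:disjoint}, and there are at most $n$ such triangles. If $y\notin A_x$, then $y\in X_{i(x)}\setminus A_x$. This set has size at most $\sqrt{\varepsilon'n}$, and the pair $(x,y)$ determines the triangle, so there are at most $n\sqrt{\varepsilon'n}$ such triangles. The case $y\notin B_{x'}$ is symmetric. Therefore
\[
\delta n^{3/2}\le n+2\sqrt{\varphi(\varepsilon)}\,n^{3/2}.
\]
Our second requirement is that $\varphi(\varepsilon)\le(\delta(\varepsilon,K)/4)^2$. It gives $n\le4/\delta^2$. Since $\varepsilon$ is one of finitely many numbers that depend only on $K$, this is a contradiction for large $n$.
\end{proof}

\begin{thebibliography}{HPPVY21}

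\bibitem[AG21]{AG21} O.~Alrabiah and V.~Guruswami. Revisiting a lower bound on the redundancy of linear batch codes. arXiv preprint, 2021.

\bibitem[Alo02]{Alo02} N.~Alon. Testing subgraphs in large graphs. \emph{Random Structures \& Algorithms}, 21, 2002.

\bibitem[AMS11]{AMS11} N.~Alon, A.~Moitra, and B.~Sudakov. Nearly complete graphs decomposable into large induced matchings and their applications. arXiv:1111.0253, 2011.

\bibitem[AY17]{AY17} H.~Asi and E.~Yaakobi. Nearly optimal constructions of PIR and batch codes. arXiv:1701.07206, 2017.

\bibitem[BCSY18]{BCSY18} S.~Buzaglo, Y.~Cassuto, P.~H. Siegel, and E.~Yaakobi. Consecutive switch codes. \emph{IEEE Trans. Inf. Theory}, 64(4), 2018.

\bibitem[Beh46]{Beh46} F.~A. Behrend. On sets of integers which contain no three terms in arithmetical progression. \emph{Proc. Natl. Acad. Sci. USA}, 32, 1946.

\bibitem[BLM93]{BLM93} Y.~Birk, N.~Linial, and R.~Meshulam. On the uniform-traffic capacity of single-hop interconnections employing shared directional multichannels. \emph{IEEE Trans. Inf. Theory}, 39(1), 1993.

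\bibitem[DGRS14]{DGRS14} A.~G. Dimakis, A.~G\'al, A.~S. Rawat, and Z.~Song. Batch codes through dense graphs without short cycles. arXiv:1410.2920, 2014.

\bibitem[GRW18]{GRW18} A.~Golovnev, O.~Regev, and O.~Weinstein. The minrank of random graphs. \emph{IEEE Trans. Inf. Theory}, 64(11), 2018.

\bibitem[HPPVY21]{HPPVY21} L.~Holzbaur, R.~Polyanskaya, N.~Polyanskii, I.~Vorobyev, and E.~Yaakobi. Lifted Reed--Solomon codes and lifted multiplicity codes. arXiv:2110.02008, 2021.

\bibitem[IKOS04]{IKOS04} Y.~Ishai, E.~Kushilevitz, R.~Ostrovsky, and A.~Sahai. Batch codes and their applications. In \emph{STOC}, 2004.

\bibitem[KE23]{KE23} X.~Kong and O.~Elishco. Bounds and constructions for generalized batch codes. arXiv:2309.06806, 2023.

\bibitem[KT00]{KT00} J.~Katz and L.~Trevisan. On the efficiency of local decoding procedures for error-correcting codes. In \emph{STOC}, 2000.

\bibitem[LDNN23]{LDNN23} P.-L. Le, S.~H. Dau, H.~D. Ngo, and T.~D. Nguyen. New results on erasure combinatorial batch codes. arXiv:2310.00467, 2023.

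\bibitem[LW21]{LW21} R.~Li and M.~Wootters. Improved batch code lower bounds. arXiv:2106.02163, 2021.

\bibitem[PV19]{PV19} N.~Polyanskii and I.~Vorobyev. Constructions of batch codes via finite geometry. arXiv:1901.06741, 2019.

\bibitem[RS78]{RS78} I.~Z. Ruzsa and E.~Szemer\'edi. Triple systems with no six points carrying three triangles. In \emph{Combinatorics (Keszthely, 1976)}, Colloq. Math. Soc. J\'anos Bolyai 18, 1978.

\bibitem[RV16]{RV16} S.~Rao and A.~Vardy. Lower bound on the redundancy of PIR codes. arXiv:1605.01869, 2016.

\bibitem[VY16]{VY16} A.~Vardy and E.~Yaakobi. Constructions of batch codes with near-optimal redundancy. In \emph{ISIT}, 2016.

\bibitem[Woo16]{Woo16} M.~Wootters. Linear codes with disjoint repair groups. Manuscript, 2016.

\end{thebibliography}
\end{document}
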